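# UNIQUENESS OF THE OPTIMUM CRITERION AND UNIFORM SMOOTHNESS OF THE OPERATING CHARACTERISTIC IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peterson and Birdsall showed that the optimum criterion for detecting a signal is a threshold on likelihood ratio. For finitely many samples of analytic noise, they showed that it is unique and that the threshold is the slope of the receiver operating characteristic $R$. These results are strengthened here for additive Gaussian noise of any covariance and dimension, with any signal ensemble independent of the noise.

Unless likelihood ratio is almost surely constant under noise alone, the optimum criterion is unique and stable, and $R$ is strictly concave and infinitely differentiable. For false alarm probabilities in $[\delta,1-\delta]$ it satisfies $|R^{(m)}|\le C^m(m!)^{5/2}$, where $C$ depends only on $\delta$. The exponent $5/2$ is best possible, already for one sample and three signals. On the same range, the curvature at one operating point determines the curvature at every other, up to a factor whose order is also best possible.

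## 1. CONCEPTS AND THEORETICAL RESULTS

### 1.1 Introduction

A receiver that computes likelihood ratio tells the operator what to do with every input except those that fall exactly on the threshold. If these ties have positive probability, the optimum criterion is not unique and the operating characteristic has a straight segment. If near ties are very common, quite different criteria perform almost equally well.

Peterson and Birdsall (Ref. 1) ruled out ties by an analyticity argument in a space of finitely many samples. The argument gives no estimate, so it says nothing about what happens as the bandwidth, the observation time, or the number of possible signals grows. This paper supplies, for Gaussian noise, estimates that depend on none of these quantities.

### 1.2 Optimum Criteria and the Operating Characteristic

Let $P_N$ and $P_{SN}$ be the distributions of the receiver input with noise alone and with signal plus noise. A *criterion* is the set $A$ of inputs for which a signal is reported. As in Ref. 1, an $A_1(\beta)$ is a criterion maximizing $P_{SN}(A)-\beta P_N(A)$. An $A_2(k)$ is a criterion maximizing $P_{SN}(A)$ subject to $P_N(A)\le k$.

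The *operating characteristic* $R(k)$ is the largest detection probability attainable with false alarm probability at most $k$, randomized decisions being allowed. It is concave. Its slope is the operating level $\beta(k)$, and we call $\kappa(k)=-R''(k)$ its *curvature*.

### 1.3 Earlier Work

The optimality of likelihood ratio is due to Neyman and Pearson (Ref. 2). Its general forms (Refs. 3 and 4) determine the optimum apart from ties. Theorems 3, 4 and 8 of Ref. 1 exclude ties for finite-dimensional analytic noise, under a side condition, and identify the first derivative of $R$.

Two later lines of work give information independent of dimension. The first uses the convexity of likelihood ratio in Gaussian noise. By Ehrhard's inequality (Ref. 5), a convex function of a Gaussian vector is distributed as a convex function of one normal variable; see Ref. 6. This still allows an atom at the bottom of the distribution and jumps in the density. Ref. 7 gives recent density bounds for convex functions with gradient of unit length. The second line is the work of Eldan and Lee (Ref. 8), sharpened by Lehec (Ref. 9), on anti-concentration in the upper tail of semi-log-convex densities.

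Neither convexity nor log-convexity can give the results below: a multiple of $\exp(\max(x,0))$ has both properties, and its distribution has an atom. Smooth densities are known in special models, such as exactly scale invariant multiplicative chaos (Ref. 10). I know of no earlier bound on the higher derivatives of $R$ that holds for all signal ensembles.

### 1.4 Theoretical Results

Let the noise be Gaussian and the signal independent of it, and keep the false alarm probability in $[\delta,1-\delta]$. Either $R$ is a straight line, or the following statements hold with constants depending only on $\delta$.

1. The $m$th derivative of $R$ is at most $C^m(m!)^{5/2}$ in absolute value (Theorem 2). No smaller exponent will do (Theorem 4).
2. If the curvature at one point is $\kappa$, then at every other point it differs from $\kappa$ by a factor of at most $\exp\big(C\sqrt{\log(e+1/\kappa)}\big)$ (Theorem 2).
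3. The optimum criteria are unique, and a nearly optimum criterion is close to the optimum one (Theorem 3).

The first two statements also hold for every limit of operating characteristics. Thus a limiting curve cannot have a corner in $(0,1)$, and it cannot have a straight segment unless it is straight throughout.

## 2. MATHEMATICAL THEORY

### 2.1 Introduction

We first estimate the distribution of likelihood ratio for finitely many samples of white noise. Inverting the distribution function gives estimates for $R$, and their uniformity allows passage to arbitrary Gaussian noise.

In Section 2 and the appendices, $0<\delta<1/2$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $\delta$ and may change from line to line. We write $L_\sigma=\log(e+1/\sigma)$ for $\sigma>0$.

One fact from complex analysis is used twice.

**(F)** If $f$ is holomorphic near the disc $|\zeta-u_0|\le r$ and $|f'-D|\le D/2$ on it, where $D>0$, then $f$ has a holomorphic inverse on $|t-f(u_0)|<rD/2$ with values in that disc.

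Indeed, $f$ is injective on the disc because $\operatorname{Re}f'>0$, and Rouché's theorem gives the range.

### 2.2 Mathematical Description of Signals and Noise

A *Gaussian detection problem* consists of a centered Gaussian process, the noise, and an independent real process, the signal, on the same arbitrary index set. The receiver input is the noise or the sum of the two. Criteria are measurable for the product $\sigma$-algebra.

Write $P_{SN}=\ell P_N+P_\perp$, where $P_\perp$ is singular with respect to $P_N$. Put $\ell=\infty$ on a $P_N$-null set that carries $P_\perp$. Let $\beta(k)$ be the decreasing rearrangement of the likelihood ratio $\ell$ under $P_N$. The Neyman–Pearson lemma states that

$$R(k)=\|P_\perp\|+\int_0^k\beta(u)\,du,\qquad 0<k<1.\tag{2.1}$$

In particular $0\le\beta(k)\le1/k$. Also, $R$ is affine on $(0,1)$ exactly when $\ell$ is $P_N$-almost surely constant.

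In the *finite white case*, $P_N$ is the standard Gaussian measure $\gamma$ on $\mathbb R^n$. If the signal has distribution $P_S$, then $P_\perp=0$ and

$$\ell(x)=\int e^{\langle s,x\rangle-|s|^2/2}\,dP_S(s),\qquad\int\ell\,d\gamma=1.\tag{2.2}$$

The restriction of $\ell$ to any line is an entire function of the form

$$f(\zeta)=\int e^{\tau\zeta}\,d\nu(\tau),\qquad\nu\ge0.\tag{2.3}$$

If the signal is not almost surely zero, there is a direction along which all these restrictions are strictly convex. By Fubini's theorem the level sets of $\ell$ are then null, so

$$G(t)=\gamma\{\ell\le t\}$$

is continuous.

### 2.3 The Distribution of Likelihood Ratio

**Theorem 1:** *In the finite white case, suppose the signal is not almost surely zero. Choose $a$ with $G(a)=\delta/8$, and put $\sigma=t-a$. Then $G$ is infinitely differentiable for $t>a$, and*

$$|G^{(m)}(t)|\le C^m\,m!\,\sigma^{-m}\big(m+\sqrt{mL_\sigma}\big)^{m-1},\qquad m\ge1.\tag{2.4}$$

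*If $\delta\le G(t)\le1-\delta$, then also*

$$G'(t)\ge\frac{c}{\sigma\sqrt{L_\sigma}}.\tag{2.5}$$

The proof represents $\gamma$ as an average of weights on random lines and applies (2.3) on each line. The two lemmas it needs are in Appendix A, and the proof itself is in Appendix B.

### 2.4 The Operating Characteristic

**Theorem 2:** *Let $R$ be the operating characteristic of a Gaussian detection problem, or a pointwise limit on $(0,1)$ of such curves. Then either $R$ is affine on $(0,1)$, or it is infinitely differentiable there with $\kappa=-R''>0$. In the second case put $L(k)=\log(e+1/\kappa(k))$. For all $k,k'\in[\delta,1-\delta]$ and $m\ge1$,*

$$|R^{(m)}(k)|\le C^m(m!)^{5/2},\tag{2.6}$$

$$|R^{(m+2)}(k)|\le C^m\,m!\,\kappa(k)\,L(k)^{m/2}\big(m+L(k)\big)^m,\tag{2.7}$$

$$|\log\kappa(k')-\log\kappa(k)|\le C\sqrt{L(k)}.\tag{2.8}$$

By (2.7), each single curve satisfies $|R^{(m)}|\le C_R^m(m!)^2$ on $[\delta,1-\delta]$, with a constant that depends on the curve. The larger exponent in (2.6) is the cost of uniformity.

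**Proof:** Steps 1 to 3 treat the finite white case with a signal that is not almost surely zero. (The zero signal gives $R(k)=k$.)

**1) The curvature.** By Theorem 1, applied for every $\delta$, the function $\beta(k)=G^{-1}(1-k)$ is smooth on $(0,1)$, and $\kappa=1/G'(\beta)$. Put $\sigma=\beta(k)-a$, so that $\sigma\le1/\delta$ on $[\delta,1-\delta]$. Eqs. (2.4) and (2.5) give

$$c\sigma\le\kappa\le C\sigma\sqrt{L_\sigma}.\tag{2.9}$$

Hence $c\sigma\le\kappa\le C\sigma^{1/2}\le C$, and therefore $cL\le L_\sigma\le CL$.

Since $d\sigma/dk=-\kappa$, Eq. (2.9) gives

$$\Big|\frac{d}{dk}\log\sigma\Big|\le C\sqrt{L_\sigma},\qquad\Big|\frac d{dk}\sqrt{L_\sigma}\Big|\le C.$$

Fix $k$. The second inequality shows that $\sqrt{L_\sigma}\le C\sqrt{L(k)}$ throughout $[\delta,1-\delta]$. By the first, $\log\sigma$ varies on this interval by at most $C\sqrt{L(k)}$. By (2.9), the same bound holds for $|\log(\kappa/\sigma)|$. This proves (2.8).

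**2) Inversion.** Fix $k$ and $m$, and let $g(y)=G(\beta(k)+\kappa y)-G(\beta(k))$. Its Taylor polynomial of degree $m+1$ at zero is

$$\Pi(y)=y+\sum_{j=1}^mc_jy^{j+1}.$$

By (2.4) and (2.9),

$$|c_j|\le C^jL^{(j+1)/2}\big(j+\sqrt{jL}\big)^j.$$

Put $Y=m+L$. For $1\le j\le m$ we have $j+\sqrt{jL}\le2\sqrt{jY}$ and $j^{j/2}\le2^jY^{(j-1)/2}$. Thus

$$L^{1/2}\big(j+\sqrt{jL}\big)^j\le(4Y)^j.$$

It follows that $|c_j|\le\Lambda^j$, where $\Lambda=C\sqrt L\,(m+L)$.

Consequently $|\Pi'-1|\le1/2$ for $|y|\le1/(8\Lambda)$. By (F) and Cauchy's estimate, the Taylor coefficient of order $m+1$ of $\Pi^{-1}$ is at most $2(16\Lambda)^m$ in modulus. The functions $\Pi^{-1}$ and $g^{-1}$ have the same coefficients through this order, and

$$\beta(k-\xi)=\beta(k)+\kappa\,g^{-1}(\xi).$$

Therefore $|R^{(m+2)}(k)|\le2\kappa\,(m+1)!\,(16\Lambda)^m$, which gives (2.7).

**3) The uniform bound.** Because $\kappa\le C$, we have $\kappa\le Ce^{-L}$. Hence

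$$\kappa L^{m/2}(m+L)^m\le Ce^m\sup_{Y>0}e^{-Y}Y^{3m/2}\le C^m(m!)^{3/2}.$$

Together with (2.7), $\beta\le1/\delta$ and $\kappa\le C$, this proves (2.6).

**4) Limits.** Suppose curves $R_i$ from finite white cases converge pointwise to $R$. By (2.6) and the Arzelà–Ascoli theorem, all derivatives converge uniformly on compact subsets of $(0,1)$.

If $\kappa(k)=0$ for some $k$, then $\kappa_i(k)\to0$. For any $k'$, Eq. (2.8) gives

$$\kappa_i(k')\le\kappa_i(k)\exp\big(C\sqrt{L_i(k)}\big)\longrightarrow0,$$

with the obvious meaning when $R_i$ is affine. So $R$ is affine. Otherwise $\kappa>0$ everywhere, and (2.6)–(2.8) pass to the limit.

**5) General noise.** Take a finite set $I$ of indices and $\epsilon>0$. Let $R_{I,\epsilon}$ be the characteristic obtained by observing only these coordinates, each with independent normal noise of variance $\epsilon^2$ added. A linear change of variables makes this a finite white case. Also $R_{I,\epsilon}\le R$, since the operator could add the extra noise himself.

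Conversely, given $0<\theta<k$, choose a test with false alarm probability at most $k-\theta$ and detection probability at least $R(k-\theta)-\theta$. Approximate it within $\theta/2$ in $L^1(P_N+P_{SN})$ by a continuous $[0,1]$-valued function of finitely many coordinates. For all sufficiently large $I$ and small $\epsilon$, this function shows that

$$R_{I,\epsilon}(k)\ge R(k-\theta)-2\theta.$$

The concave function $R$ is continuous on $(0,1)$. Hence some sequence of the $R_{I,\epsilon}$ converges to it at every rational $k$, and then, by monotonicity, at every $k$. A diagonal argument shows that limits of characteristics of general problems are also limits of finite white cases. Step 4 completes the proof. ∎

### 2.5 Theorems on Optimum Criteria

A set is said to have probability zero if it is null for both $P_N$ and $P_{SN}$. The departure of $R$ from a straight line is measured by

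$$\Delta=2R(1/2)-R(1/4)-R(3/4).$$

**Theorem 3:** *In a Gaussian detection problem, suppose $\ell$ is not $P_N$-almost surely constant. Then $\Delta>0$, and the following hold.*

*(a) Under noise alone, $\ell$ lies almost surely in an open interval on which it has a positive, infinitely differentiable density.*

*(b) For $\beta>0$, the set $\{\ell>\beta\}$ is an $A_1(\beta)$. For $0<k<1$, the set $A_k=\{\ell>\beta(k)\}$ is an $A_2(k)$. Each is unique up to a set of probability zero.*

*(c) If $k\in[\delta,1-\delta]$ and $P_N(A)\le k$, then*

$$R(k)-P_{SN}(A)\ \ge\ \Delta\,\exp\Big(-C\sqrt{\log(e+1/\Delta)}\Big)\,P_N(A\,\triangle\,A_k)^2.\tag{2.10}$$

**Proof:** By Theorem 2, $R$ is strictly concave, and $\beta(k)$ is smooth with negative derivative. Under $P_N$, the variable $\ell$ is distributed as $\beta(U)$ with $U$ uniform on $(0,1)$. This proves (a). It also shows that $P_N(A_k)=k$ and $P_{SN}(A_k)=R(k)$.

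For (c), put $d=P_N(A_k\setminus A)$. Then $P_N(A\setminus A_k)\le d\le k$, so $P_N(A\triangle A_k)\le2d$. Since $A_k$ carries $P_\perp$,

$$R(k)-P_{SN}(A)\ge\int_{A_k\setminus A}\big(\ell-\beta(k)\big)\,dP_N\ge\int_{k-d}^k\big(\beta(u)-\beta(k)\big)\,du\ge\frac{d^2}{8}\min_{[k/2,\,k]}\kappa.$$

By the mean value theorem, $\kappa(k_0)=16\Delta$ for some $k_0\in[1/4,3/4]$. Eq. (2.8), with $\delta/2$ in place of $\delta$, bounds the last minimum from below and gives (2.10).

If $A$ is an $A_2(k)$, then (2.10) gives $P_N(A\triangle A_k)=0$. Equality of the detection probabilities then gives $P_\perp(A\triangle A_k)=0$. Finally,

$$P_{SN}(A)-\beta P_N(A)=\int_A(\ell-\beta)\,dP_N+P_\perp(A).$$

By (a), this is largest exactly when $A$ agrees with $\{\ell>\beta\}$ up to a set of probability zero. ∎

The hypothesis cannot be removed. If $\ell$ is $P_N$-almost surely constant, every set with $P_N(A)=k$ that carries $P_\perp$ is an $A_2(k)$.

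## 3. SPECIAL CASES

Here $\Phi$ and $\varphi$ denote the standard normal distribution function and density, extended to the complex plane where needed.

### 3.1 The Case of a Signal Known Exactly

Let the signal have length $\lambda$ in white noise, and put $z=\Phi^{-1}(1-k)$. Then

$$\kappa(k)=\frac{\lambda\,e^{\lambda z-\lambda^2/2}}{\varphi(z)}.$$

As $\lambda\to\infty$ with $k\ne k'$ fixed, $L(k)\sim\lambda^2/2$, while $|\log\kappa(k')-\log\kappa(k)|\sim\lambda|z'-z|$. Thus the order $\sqrt L$ in (2.8) cannot be lowered.

### 3.2 Signal Which Is One of Three Signals

**Theorem 4:** *Let $J\subset(0,1)$ be a compact interval of positive length. There are positive constants $c,C,m_0$, depending only on $J$, with the following property. For every integer $m\ge m_0$ and every $\rho\in[1,\sqrt m]$, there are an ensemble of three signals on the real line, in standard normal noise, and a point $k\in J$ such that*

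$$c\rho^2\le L(k)\le C\rho^2,\qquad|R^{(m+2)}(k)|\ge c^m\,m!\,(\rho m)^m.\tag{3.1}$$

For these ensembles (2.7) is attained up to a factor $C^m$. Taking $\rho=\sqrt m$ and using (2.6), we obtain

$$\sup_R\ \max_{k\in J}|R^{(m)}(k)|=(m!)^{5/2}\,e^{O(m)}\qquad(m\to\infty),\tag{3.2}$$

where the supremum is over all Gaussian detection problems.

**Proof:** Constants in this proof depend only on $J$. Limits are taken as $m\to\infty$ and are uniform in $\rho$.

**1) The ensemble.** Choose $z$ with $\Phi(z)$ in the interior of $J$, and put $\lambda=\sqrt m$. Define

$$H(x)=(e-1)e^{-\rho(x-z)}+e^{x/\lambda}+\frac em\,e^{\lambda(x-\lambda)},\qquad\frac1\epsilon=\int H\,d\gamma.$$

Then $\ell=\epsilon H$ has the form (2.2), with signals $-\rho$, $1/\lambda$ and $\lambda$. Direct integration gives $\log(1/\epsilon)=\rho^2/2+O(\rho)$.

**2) The two ends of the criterion.** Put $T(u)=H(\lambda+u/\lambda)$. Uniformly for complex $|u|\le10$,

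$$m\,(T(u)-e)\longrightarrow e\,(u+e^u).$$

Uniformly for complex $|y|\le1$,

$$H(z+y/\rho)\longrightarrow(e-1)e^{-y}+1.$$

So for large $m$ the equation $H(z+y/\rho)=t$ has a holomorphic solution $y(t)$ in a fixed disc about $t=e$, real for real $t$. At $t=T(u)$ we have $y\to0$ and $y'\to-1/(e-1)$. Define

$$k(u)=\Phi\big(z+y(T(u))/\rho\big)+1-\Phi(\lambda+u/\lambda).$$

Since $H$ is strictly convex, $k(u)$ is the false alarm probability of the threshold $\epsilon T(u)$ when $u\in[-1,1]$. That is,

$$\beta(k(u))=\epsilon T(u),\qquad-1\le u\le1.\tag{3.3}$$

Differentiating the definition of $k(u)$ gives

$$k'(u)=p(u)\,T'(u)-\lambda^{-1}\varphi(\lambda+u/\lambda),\qquad\rho\,p(u)\longrightarrow-\frac{\varphi(z)}{e-1}.\tag{3.4}$$

On $|u|\le10$, the modulus of $\varphi(\lambda+u/\lambda)$ lies between two constant multiples of $e^{-m/2}$. Therefore, uniformly on $|u|\le9$,

$$\rho m\,k'(u)\longrightarrow-\frac{e\,\varphi(z)}{e-1}\,(1+e^u).\tag{3.5}$$

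Also $k(0)\to\Phi(z)$. For large $m$ it follows that $I=k([-1,1])$ is a subinterval of $J$, with length comparable to $1/(\rho m)$, and that $|k(u)-k(0)|\le C|I|$ for $|u|\le9$. On $I$, the curvature $\kappa=\epsilon|T'/k'|$ is comparable to $\epsilon\rho$. This gives the first assertion of (3.1) at every point of $I$.

**3) A complex critical point.** By (3.5) and Rouché's theorem, $k'$ has a zero $u_*$ near $i\pi$, with $|u_*|\le4$. At this point (3.4) gives

$$|T'(u_*)|\ge c\,m^{-1/2}e^{-m/2}.\tag{3.6}$$

**4) Polynomial approximation.** Let $\Pi$ be the Taylor polynomial of degree $m$ of $\beta/\epsilon$ at $k(0)$, and put

$$\Theta(u)=\Pi(k(u))-T(u),\qquad\mathcal E=\frac{|I|^{m+1}}{\epsilon\,(m+1)!}\,\max_I|\beta^{(m+1)}|.$$

By (3.3), $|\Theta|\le\mathcal E$ on $[-1,1]$. We claim that $\mathcal E\ge c^m$, and may suppose that $\mathcal E\le1$. Then $|\Pi|\le C$ on $I$.

Bernstein's lemma (Ref. 16) says that a polynomial of degree $m$ grows by at most a factor $C^m$ from an interval to the complex points within a fixed multiple of its length. Hence $|\Theta|\le C^m$ on $|u|\le9$.

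Apply the two-constants theorem (Ref. 16) to the disc $|u|<9$ slit along $[-1,1]$. It gives an absolute $\theta>0$ such that $|\Theta|\le C^m\mathcal E^\theta$ on $|u|\le5$. By Cauchy's estimate,

$$|\Theta'(u_*)|\le C^m\mathcal E^\theta.$$

But $\Theta'(u_*)=-T'(u_*)$, because $k'(u_*)=0$. So (3.6) proves the claim.

Finally, $\epsilon\ge e^{-Cm}$, $|I|\le C/(\rho m)$, and $\beta^{(m+1)}=R^{(m+2)}$. The claim therefore gives the second assertion of (3.1). ∎

### 3.3 Sums of Lognormal Variables

**Corollary:** *Let $Y$ be a limit in distribution of finite sums $\sum_jp_j\exp(X_j-\frac12\mathbb EX_j^2)$, each formed from a centered Gaussian vector $(X_j)$ and a probability vector $(p_j)$. Then either $Y$ is constant, or it lies almost surely in an open interval on which it has a positive, infinitely differentiable density.*

**Proof:** Each sum is distributed as a likelihood ratio (2.2). The decreasing rearrangements $\beta_i$ converge almost everywhere to the rearrangement $\beta$ of $Y$, and they are bounded by $1/k$. Hence $R_i(k)=1-\int_k^1\beta_i$ converges to $1-\int_k^1\beta$. By Theorem 2, $\beta$ is constant or is smooth with negative derivative. ∎

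## 4. CONCLUSIONS

In Gaussian noise, uniqueness of the optimum criterion needs no restriction on bandwidth, spectrum, or independent signal ensemble, other than that likelihood ratio be nonconstant. The operating characteristics of all such problems obey one set of derivative bounds, whose exact order is given by (3.2).

The proofs use the Gaussian form of the noise, so they do not extend the results of Ref. 1 for other analytic densities. The dependence of the constants on $\delta$ has not been determined. The ensembles in Theorem 4 vary with $m$, and no claim is made that a single curve attains the exponent 2 noted after Theorem 2.

## APPENDIX A

This appendix contains the two lemmas needed for Theorem 1. Part (i) of the first uses Föllmer's drift (Ref. 11), rescaled as in Eldan and Lee (Ref. 8).

We use Girsanov's theorem in the following form (Ref. 15, Chapter VIII). Suppose $W$ is a Brownian motion and a new probability measure is absolutely continuous with respect to the old one, with continuous density martingale $M$. Then $W-\int M^{-1}d\langle W,M\rangle$ is a Brownian motion under the new measure.

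**Lemma 1:** *Let $K\subset\mathbb R^n$ be a Borel set with $0<\gamma(K)<1$. In each of the two cases below there are random vectors $X,V$ and a finite random variable $Q\ge0$ such that*

$$\mathbb E\big[w(u)\,h(X+uV)\big]=\int h\,d\gamma\tag{A.1}$$

*for every Borel function $h\ge0$ and every $u$ in the stated range.*

*(i) $X\in K$ almost surely, $u\ge1$, and*

$$w(u)=\gamma(K)^{1-u}\exp\big(-u(u-1)Q/2\big).$$

*(ii) $X$ has distribution $\gamma$, $\mathbb EQ\le1/4$, $u\in\mathbb R$, and*

$$w(u)=\exp\big(u\,(\mathbf 1_K(X)-\gamma(K))-u^2Q/2\big).$$

**Proof:** Let $W$ be an $n$-dimensional Brownian motion on $[0,1]$, and put $X=W_1$. By martingale representation,

$$M_t=\mathbb P(X\in K\mid\mathcal F_t)=\gamma(K)+\int_0^tg\cdot dW.$$

For (ii), put $V=-\int_0^1g\,dt$ and $Q=\int_0^1|g|^2dt$. Then $\mathbb EQ=\gamma(K)(1-\gamma(K))\le1/4$. The stochastic exponential of $u(M-M_0)$ is bounded by $e^{|u|}$, so it is a martingale. Its final value is $w(u)$. Under the measure with density $w(u)$, the process $W-u\int g\,dt$ is a Brownian motion. This is (A.1).

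For (i), work under the conditional measure given $X\in K$, whose density martingale is $M/M_0$. Under it, $M$ is almost surely continuous and positive on $[0,1]$, with $M_1=1$. Put $v=g/M$ and $Q_t=\int_0^t|v|^2$. Then $Q=Q_1$ is finite, and $B=W-\int v\,dt$ is a Brownian motion. Itô's formula gives

$$\log(M_t/M_0)=\int_0^tv\cdot dB+\tfrac12Q_t.$$

The stochastic exponential of $(u-1)\int v\cdot dB$ is therefore

$$(M_t/M_0)^{u-1}\exp\big(-u(u-1)Q_t/2\big).$$

For $u\ge1$ it is bounded, hence a martingale, and its final value is $w(u)$. After a further change of measure with this density, $B-(u-1)\int v\,dt=W-u\int v\,dt$ is a Brownian motion. Take $V=-\int_0^1v\,dt$. ∎

In either case of Lemma 1, define

$$f(u)=\ell(X+uV),\qquad Z=2+Q+\log\Big(1+\sum_{j\ge1}2^{-j}w(j)f(j)\Big).$$

By (A.1), $\mathbb E[w(j)f(j)]=1$. Also $w(j)\ge\exp(-j-j^2Q/2)$. Hence

$$\mathbb Ee^{Z-Q}=2e^2,\qquad Z\ge2+Q,\qquad f(j)\le e^{Zj^2}\quad(j=1,2,\dots).\tag{A.2}$$

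In case (ii), Jensen's inequality also gives $\mathbb EZ\le2+\frac14+\log2<3$.

**Lemma 2:** *Let $f$ be an entire function of the form (2.3). Let $Z\ge1$, $\sigma>0$, $0<\eta\le1$ and $u_0\in[-2,3]$. Suppose that $f(j)\le e^{Zj^2}$ for all integers $j\ge1$, and that*

$$f(u_0-\eta)\le f(u_0),\qquad D:=f'(u_0)\ge\sigma/3.$$

*Then, with $c_\eta>0$ depending only on $\eta$,*

$$|f'(u_0+\zeta)-D|\le D/2\qquad\text{for complex }|\zeta|\le\frac{c_\eta}{Z+\sqrt{ZL_\sigma}}.$$

**Proof:** Write $f(u_0+\zeta)=\int e^{\tau\zeta}d\nu(\tau)$, and put $\Lambda=13(Z+\sqrt{ZL_\sigma})$. Let $j=4+\lceil\sqrt{L_\sigma/Z}\,\rceil$ and $b=j-u_0$, so that $b\ge2j/5\ge2$. Then

$$\int e^{\tau b}\,d\nu=f(j)\le\sigma e^{L_\sigma+Zj^2}\le\sigma e^{\Lambda b}.\tag{A.3}$$

Let $\psi(y)=e^{-y}-1+y$, which is nonnegative. The hypothesis at $u_0-\eta$ gives

$$\int\psi(\eta\tau)\,d\nu=f(u_0-\eta)-f(u_0)+\eta D\le D.\tag{A.4}$$

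Now let $|\zeta|\le\eta/(2\Lambda)$. We have

$$|f'(u_0+\zeta)-D|\le|\zeta|\int\tau^2e^{|\tau\zeta|}\,d\nu,$$

and we bound the integrand on three ranges.

- For $\tau\le0$, it is at most $\tau^2e^{\eta|\tau|/2}\le C_\eta\,\psi(\eta\tau)$.
- For $0<\tau\le4\Lambda$, it is at most $e^2\tau^2\le C_\eta\Lambda\,\psi(\eta\tau)$, because $\psi(y)\ge y^2/(2+y)$ for $y\ge0$.
- For $\tau>4\Lambda$, it is at most an absolute constant times $e^{3\tau/4}$, and $e^{3\tau/4}\le e^{(\tau-\Lambda)b}$.

By (A.3) and (A.4), the integral is at most $C_\eta(\Lambda D+\sigma)$. Since $\sigma\le3D$, a sufficiently small $c_\eta$ gives the result. ∎

## APPENDIX B

This appendix contains the proof of Theorem 1.

### B.1 Proof of the Upper Bound (2.4)

Use Lemma 1(i) with $K=\{\ell\le a\}$, so that $f(0)\le a$. Let $\chi$ be the probability density proportional to $\exp\big(-\frac1{u-2}-\frac1{3-u}\big)$ on $(2,3)$, and zero elsewhere. It is smooth and satisfies the standard bounds $|\chi^{(i)}|\le C^{i+1}(i!)^2$. Averaging (A.1) against $\chi$ gives

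$$G(t)=\mathbb E\,\Gamma(t),\qquad\Gamma(t)=\int\chi(u)\,w(u)\,\mathbf 1\{f(u)\le t\}\,du.\tag{B.1}$$

We estimate $\Gamma^{(m)}(t)$ for $t>a$ on each line separately.

If the convex function $f$ is bounded on $[0,\infty)$, then $f\le a$ there, and $\Gamma$ is constant for $t>a$. Otherwise $f(U)=t$ has exactly one solution $U=U(t)>0$, and convexity gives $f'(U)\ge\sigma/U$. Thus $U$ is analytic for $t>a$, and

$$\Gamma=\Omega\circ U,\qquad\Omega(u)=\int_2^u\chi w.$$

So $\Gamma$ is smooth, and its derivatives vanish at $t$ unless $u_0=U(t)$ lies in $[2,3]$. Assume that it does. Then $D=f'(u_0)\ge\sigma/3$ and $f(u_0-1)\le f(u_0)$.

Put

$$r=\frac{c}{m+Z+\sqrt{ZL_\sigma}},$$

with $c$ sufficiently small. By (A.2), Lemma 2 with $\eta=1$, and (F), the function $U$ extends holomorphically to the disc of radius $r\sigma/6$ about $t$. On this disc, $|U-u_0|\le r$.

The weight $w$ is entire. Since $Q\le Z$ and $u_0(u_0-1)/2\ge1$, we have $|w(\zeta)|\le Ce^{-Q}$ for $|\zeta-u_0|\le1/Z$. Cauchy's estimate and the bounds on $\chi$ give, for $0\le i\le m$,

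$$\frac{|w^{(i)}(u_0)|}{i!}\le Ce^{-Q}Z^i,\qquad\frac{|\chi^{(i)}(u_0)|}{i!}\le C^{i+1}m^i.$$

By Leibniz's rule,

$$\frac{|\Omega^{(j)}(u_0)|}{j!}\le C^je^{-Q}(m+Z)^{j-1},\qquad1\le j\le m.$$

Let $\Pi$ be the Taylor polynomial of degree $m$ of $\Omega-\Omega(u_0)$ at $u_0$. If $c$ is small enough, then $|\Pi(\zeta)|\le Ce^{-Q}r$ for $|\zeta-u_0|\le r$. The functions $\Gamma$ and $\Pi\circ U$ have the same $m$th derivative at $t$. Cauchy's estimate for $\Pi\circ U$ therefore gives

$$|\Gamma^{(m)}(t)|\le C^m\,m!\,\sigma^{-m}\,e^{-Q}\big(m+Z+\sqrt{ZL_\sigma}\big)^{m-1}.$$

Now

$$m+Z+\sqrt{ZL_\sigma}\le\big(m+\sqrt{mL_\sigma}\big)(1+Z/m),\qquad(1+Z/m)^{m-1}\le e^Z.$$

Hence, on every line,

$$|\Gamma^{(m)}(t)|\le C^m\,m!\,\sigma^{-m}\big(m+\sqrt{mL_\sigma}\big)^{m-1}e^{Z-Q}.$$

By (A.2), this bound is integrable, uniformly for $t$ in compact subsets of $(a,\infty)$. We may therefore differentiate (B.1) any number of times under the expectation, and (2.4) follows.

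### B.2 Proof of the Lower Bound (2.5)

Put $k=1-G(t)$, and use Lemma 1(ii) with $K=\{\ell\le t\}$.

**1) Many lines stay in $K$ for a while and then leave it.** Let $u\in[-2,-1]$. On the event $X\in K$ we have $w(u)\le e^{-k}$. So (A.1) gives

$$\mathbb E\big[w(u);\ X\notin K,\ a<f(u)\le t\big]\ \ge\ (1-k)-\frac\delta8-(1-k)e^{-k}\ \ge\ \frac\delta8.$$

The last step uses $1-e^{-k}\ge k/2$ and $k(1-k)\ge\delta/2$.

Define

$$S=\{u\in[-2,-1]:\ a<f(u)\le t\}$$

if $X\notin K$, and let $S$ be empty otherwise. Since $w\le e^2$ on $[-2,-1]$, the Lebesgue measure of $S$ satisfies $\mathbb E|S|\ge2\eta$, where $\eta=\delta/120$. Because $|S|\le1$, it follows that $\mathbb P(|S|\ge\eta)\ge\eta$. Since $\mathbb EZ<3$, the event

$$\mathcal G=\{|S|\ge\eta,\ Z\le6/\eta\}$$

has probability at least $\eta/2$.

**2) On these lines the slope at the exit is bounded.** On $\mathcal G$, the set $\{f\le t\}$ is a closed interval that contains $S$ and does not contain $0$. Its right endpoint $u_0$ lies in $[-2,0)$, and $f(u_0)=t$. Put $\alpha=\inf S$. Then $f\le t$ on $[\alpha,u_0]$, and $\eta\le u_0-\alpha\le2$. We claim that

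$$D=f'(u_0)\le C\sigma\sqrt{L_\sigma}.\tag{B.2}$$

We may suppose that $D\ge\sigma/3$. Lemma 2 then gives $f'\ge D/2$ on $[u_0-r,u_0]$, where $r=c/\sqrt{L_\sigma}$ and $c$ is chosen so that $r\le\eta/3$. Thus

$$f(u_0-r)\le t-rD/2.$$

Since $|S|\ge\eta$, there is a point $u_1\in S\cap[\alpha+\eta/3,\ u_0-\eta/3]$. Write

$$u_1=(1-\theta)\alpha+\theta(u_0-r),$$

so that $\eta/6\le\theta\le1$. By convexity,

$$a<f(u_1)\le t-\theta rD/2.$$

Hence $D\le12\sigma/(\eta r)$, which proves (B.2).

**3) The density.** Averaging (A.1) over $u\in[-2,1]$ gives

$$\frac{G(t+\epsilon)-G(t)}{\epsilon}=\frac1{3\epsilon}\,\mathbb E\int_{-2}^1w(u)\,\mathbf 1\{t<f(u)\le t+\epsilon\}\,du.$$

On $\mathcal G$ we have $w\ge c$ on $[-2,1]$, and $f(u)>t$ for all $u>u_0$. By (B.2), the inner integral divided by $\epsilon$ has lower limit at least $c/(\sigma\sqrt{L_\sigma})$ as $\epsilon\downarrow0$. Fatou's lemma and $\mathbb P(\mathcal G)\ge\eta/2$ give (2.5). ∎

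## BIBLIOGRAPHY

**On Optimum Criteria:**

1. Peterson, W. W., and Birdsall, T. G., *The Theory of Signal Detectability*, Parts I and II, Technical Report No. 13, Electronic Defense Group, University of Michigan, 1953.

   Its Theorems 3, 4 and 8 are the results strengthened here for Gaussian noise.

2. Neyman, J., and Pearson, E. S., "On the Problem of the Most Efficient Tests of Statistical Hypotheses," *Phil. Trans. Roy. Soc. A*, Vol. 231, p. 289, 1933.

3. Dantzig, G. B., and Wald, A., "On the Fundamental Lemma of Neyman and Pearson," *Ann. Math. Statist.*, Vol. 22, p. 87, 1951.

4. Grenander, U., "Stochastic Processes and Statistical Inference," *Ark. Mat.*, Vol. 1, p. 195, 1950.

**On Distributions of Gaussian Functionals:**

5. Ehrhard, A., "Symétrisation dans l'espace de Gauss," *Math. Scand.*, Vol. 53, p. 281, 1983.

6. Fernández-Unzueta, M., Melbourne, J., and Palafox-Castillo, G., "On Convex Functions of Gaussian Variables," arXiv:2510.06676.

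7. Chernozhukov, V., and Koike, Y., "Intrinsic Geometry for Gaussian Anti-Concentration, Bootstrap and Approximations," arXiv:2612.24214.

8. Eldan, R., and Lee, J. R., "Regularization under Diffusion and Anti-Concentration of the Information Content," *Duke Math. J.*, Vol. 167, p. 969, 2018; arXiv:1410.3887.

   This is the closest work in method. The device of rescaling the Föllmer drift and compensating by Girsanov's theorem is taken from it. There the drift is that of the density being studied. In Lemma 1(i) it is the drift of a sublevel set.

9. Lehec, J., "Regularization in $L_1$ for the Ornstein–Uhlenbeck Semigroup," *Ann. Fac. Sci. Toulouse Math.*, Vol. 25, p. 191, 2016.

10. Robert, R., and Vargas, V., "Gaussian Multiplicative Chaos Revisited," *Ann. Probab.*, Vol. 38, p. 605, 2010.

**On Related Topics:**

11. Föllmer, H., "An Entropy Approach to the Time Reversal of Diffusion Processes," in *Stochastic Differential Systems*, Springer, 1985.

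12. Bismut, J.-M., "Martingales, the Malliavin Calculus and Hypoellipticity under General Hörmander's Conditions," *Z. Wahrsch. Verw. Gebiete*, Vol. 56, p. 469, 1981.

    The use of adapted perturbations of Brownian motion to prove smoothness of densities goes back to this paper.

13. Davydov, Yu. A., Lifshits, M. A., and Smorodina, N. V., *Local Properties of Distributions of Stochastic Functionals*, American Mathematical Society, 1998.

14. Nazarov, F., Sodin, M., and Volberg, A., "Local Dimension-Free Estimates for Volumes of Sublevel Sets of Analytic Functions," *Israel J. Math.*, Vol. 133, p. 269, 2003.

    Refs. 13 and 14 develop the general idea, followed in Appendix B, of studying a distribution through one-dimensional restrictions.

15. Revuz, D., and Yor, M., *Continuous Martingales and Brownian Motion*, third edition, Springer, 1999.

16. Ransford, T., *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

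## LIST OF SYMBOLS

| Symbol | Meaning |
|---|---|
| $P_N,\ P_{SN}$ | Distributions of the input with noise alone and with signal plus noise |
| $\gamma$ | Standard Gaussian measure |
| $\ell,\ G$ | Likelihood ratio, and its distribution function with noise alone |
| $k,\ R(k)$ | False alarm probability, and best detection probability |
| $\beta(k),\ \kappa(k)$ | Operating level $R'(k)$, and curvature $-R''(k)$ |
| $L(k),\ L_\sigma$ | $\log(e+1/\kappa(k))$, and $\log(e+1/\sigma)$ |
| $A_k$ | The criterion $\{\ell>\beta(k)\}$ |
| $\Delta$ | $2R(1/2)-R(1/4)-R(3/4)$ |
| $f,\ w$ | Likelihood ratio and weight along a random line |
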